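# Political districting with several populations: tight bounds on county splits in a grid

Claude

*Autonomous unpublished manuscript*

A state whose counties form an $m\times m$ grid can always be divided into $k$ contiguous districts of equal population using $k-1$ county splits. We ask how many splits are needed when the districts must also share each of $r$ groups, such as voters and nonvoters, equally up to a fixed tolerance. For homogeneous, freely divisible counties, we determine the worst case up to a constant factor. It is $\Theta(\min\{k^2,km\})$ for two groups and $\Theta(km+\min\{rk^2,km\sqrt r\})$ for $3\le r\le m^2$ groups. The extra term $km$ is forced by the state's border. The county-level relaxation of the problem misses this term, and it can underestimate the number of splits by an unbounded factor even for two districts.

## 1. Introduction

Map drawers are usually told to equalize district populations while splitting few counties. However, there is more than one population that they might equalize. In *Evenwel v. Abbott* (2016), the districts of the Texas Senate deviated by about 8% in total population and by about 40% in voter population. The US Supreme Court held that a state may use total population. Edelman (2016) observed that contiguous districts can, in principle, equalize both. A state that wanted every district to be as competitive as the state itself might go further and divide Democrats, Republicans, and all other residents evenly. What would this cost in county splits?

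For a single population, Shahmizad and Buchanan (2025a) computed the minimum number of county splits for 140 instances from the USA. Their method clusters the counties, finds a *sketch* that gives each district a fraction of each county, and then *details* the sketch into a plan. It succeeded on every instance. They suggest handling further criteria in the last two steps, and they ask to what extent other constraints force additional splits. Two examples show what can go wrong.

Consider an $m\times m$ grid of counties. With one population, $k-1$ splits suffice: snake through the rows and begin a new district whenever the current one is full. Now put two groups in opposite corner counties, and suppose that $k\le m$. Each district must reach both corners, so it crosses every diagonal between them. A diagonal with $t<k$ counties then has at least $k-t$ splits, for a total of at least $k(k-1)$.

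Next, let $k=2$, let $m\ge 4$ be even, and spread three groups evenly along the west, south, and east sides of the state, omitting the corners. Give the northwest and southeast quadrants to one district and the remaining quadrants to the other. Each district gets exactly half of each group. If the districts share two of the central counties, then both are connected in the county-level graph, so we have a sketch with two splits. But the districts cross, and the sketch cannot be drawn. We will see that every actual plan with a $\pm5\%$ tolerance has at least $0.475(m-2)$ splits.

Our main result says that these two obstructions account for the entire worst case. Let $\operatorname{plan}(m,k,r)$ be the largest value, over all placements of $r$ groups in the grid, of the minimum number of county splits in a contiguous plan that balances every group within a factor $1\pm\varepsilon$. Define $\operatorname{sketch}(m,k,r)$ in the same way for sketches. Counties are homogeneous and freely divisible; see Section 2.2.

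**Theorem 1.** *Fix $\varepsilon\in(0,1/2]$. For $m,k\ge2$ and $2\le r\le m^2$, let $Q=\min\{rk^2,\ km\sqrt r\}$. Then*

$$
\operatorname{sketch}(m,k,r)=\Theta(Q),\qquad
\operatorname{plan}(m,k,r)=\begin{cases}\Theta(Q)&\text{if } r=2,\\ \Theta(km+Q)&\text{if } r\ge3.\end{cases}
$$

*The constants in the lower bounds are absolute. Those in the upper bounds depend only on $\varepsilon$.*

Thus, two groups never need more than $O(k^2)$ splits, however large the grid. A third group makes the worst case grow with the length of the border. Further groups do not change its order until there are more than about $m/k$ of them.

**Outline.** Section 2 reviews earlier work and fixes notation. Section 3 proves the lower bounds, one of which applies to arbitrary county maps. Section 4 constructs plans for any number of groups. Section 5 removes the border term for sketches and for two groups. Section 6 assembles Theorem 1, and Section 7 concludes.

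## 2. Background and Literature Review

Carter et al. (2020) related county splits to county clusterings. The resulting lower bound, called *weak split duality* by Shahmizad and Buchanan (2025a), is $k$ minus the maximum number of clusters, so it never exceeds $k-1$. Shahmizad and Buchanan showed that it can be arbitrarily weak when the county-level graph is a tree with three long legs. A county-level fractional model like their sketch appears in Norman and Camm (2003). Later work finds plans with no splits under 1-person deviation (Buchanan et al. 2023) and maximizes the number of whole counties (Shahmizad and Buchanan 2025b). These papers do not give worst-case bounds for several populations.

### 2.1. Dividing Several Populations

Without contiguity, $r(k-1)$ splits suffice by the necklace theorem of Alon (1987). Two measures in the plane can be divided equally among $k$ convex regions (Bespamyatnikh et al. 2000), or among $k$ regions bounded by few horizontal and vertical segments (Bereg 2009). Soberón (2017) discusses consequences for gerrymandering. For more measures, Karasev et al. (2016) use cuts with fixed directions, and Advani and Asudeh (2026) also consider Jordan curves. These results count cuts, but a single straight cut may split $m$ counties.

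The closest results are for graphs. Soltan et al. (2016) divide a 3-connected graph into two connected parts that share two types of nodes evenly, and they ask about more parts and more types. Ishii et al. (2007) show that, for three types, even 4-connectivity does not guarantee such a bisection. So it is known that a third type can be an obstruction. Theorem 1 determines the order of the amount of node sharing needed to overcome all such obstructions in a square grid. We know of no earlier bounds of this kind.

### 2.2. Terminology and Notation

The state $\Omega$ is a polygonal disk, divided into a set $C$ of polygonal counties with connected interiors. Two counties are adjacent in the graph $G_C$ if they share a segment. A *border county* shares a segment with the boundary of $\Omega$. In the $m\times m$ grid, $\Omega=[0,m]^2$ and the counties are the unit squares.

For each group $g\in[r]=\{1,\dots,r\}$, let $\mu_g(A)$ be the fraction of the group that lives in $A$. We assume that $\mu_g$ has constant density within each county. Throughout, $0<\varepsilon\le1/2$.

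**Definition 1.** A *plan* divides $\Omega$ into polygonal districts $D_1,\dots,D_k$ with disjoint, connected interiors, such that

$$
(1-\varepsilon)/k\le\mu_g(D_j)\le(1+\varepsilon)/k\qquad\forall g\in[r],\ \forall j\in[k].
$$

A district *enters* a county if their interiors intersect. If $s_c+1$ districts enter county $c$, then the plan has $\sum_c s_c$ *county splits*.

**Definition 2.** A *sketch* consists of connected subsets $C_1,\dots,C_k$ of $G_C$ and fractions $z_{cj}\ge0$ such that:

1. $\sum_j z_{cj}=1$ for each county $c$, and $z_{cj}=0$ unless $c\in C_j$;
2. $\sum_c z_{cj}\mu_g(c)$ lies between $(1-\varepsilon)/k$ and $(1+\varepsilon)/k$ for all $g$ and $j$.

It has $\sum_j|C_j|-|C|$ county splits.

This is the sketch of Shahmizad and Buchanan with one balance constraint per group. We omit their constraints that fix the number of splits and limit each edge to one district. Every plan then gives a sketch with the same number of splits.

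We use the following published result. It is usually stated for probability measures, and the version here follows by scaling.

**Lemma 1 (Stromquist and Woodall 1985).** *Given $n\ge2$ finite nonatomic measures on a circle and $\alpha\in[0,1]$, some union of at most $n-1$ arcs contains exactly the fraction $\alpha$ of every measure.*

On an interval, we glue the ends and obtain such a set with at most $2n$ endpoints.

## 3. Lower Bounds

We first generalize the example with two corners.

**Proposition 1.** *For $m,k\ge2$ and $2\le r\le m^2$, there is a grid instance in which every sketch, and hence every plan, has at least $Q/32$ county splits.*

*Proof.* Let $h=\lfloor m/\lceil\sqrt r\rceil\rfloor\ge m/(4\sqrt r)$. Choose $r$ disjoint $h\times h$ blocks of counties, and put all of group $g$ in a central county of block $g$. For $0\le t\le (h-1)/2$, the counties at $\ell_\infty$-distance $t$ from this center form a ring of $\max\{1,8t\}$ counties inside the block.

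Each set $C_j$ is connected and contains all $r\ge2$ centers, so it intersects every ring. A ring with $t\le k/16$ therefore has at least $k-\max\{1,8t\}\ge k/2$ splits. Each block has at least $\min\{h/2,k/16\}$ such rings, and all rings are disjoint. The total is at least $(rk/2)\min\{h/2,k/16\}\ge Q/32$. $\square$

The next bound holds on any county map. For each border county, mark a point inside a segment that it shares with the boundary of $\Omega$. A *stretch* is a set of border counties whose marked points are consecutive along the boundary.

**Theorem 2 (Border Bound).** *Suppose that $r\ge3$ groups live in disjoint stretches of $a$ counties each, with a $1/a$ fraction of each group in each county of its stretch. Then every plan has at least*

$$
\tfrac12(1-\varepsilon)(r-2)(k-1)a
$$

*county splits.*

*Proof.* Consider a plan with $s$ splits. Let $z_{cj}$ be the fraction of county $c$ in district $j$. For each $j$ and $g$, draw a county $c_{jg}$ from stretch $g$, choosing $c$ with probability

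$$
\frac{z_{cj}}{a\,\mu_g(D_j)}\le\frac{k\,z_{cj}}{(1-\varepsilon)a}.
$$

District $j$ enters $c_{jg}$. Hence $Z=\sum_{j,g}s_{c_{jg}}$ counts the triples $(i,j,g)$ with $i\ne j$ for which district $i$ enters $c_{jg}$. Since $\sum_j z_{cj}=1$,

$$
\mathbb E[Z]\le\frac{ks}{(1-\varepsilon)a}.\tag{1}
$$

Fix an outcome and two districts $i\ne j$. Call $g$ *clear* if district $i$ does not enter $c_{jg}$ and district $j$ does not enter $c_{ig}$. We claim that at most two groups are clear.

Suppose that three are. Let $U_i$ be the union of the interiors of $D_i$ and of the three corresponding counties $c_{ig}$, and define $U_j$ likewise. These open sets are connected and disjoint. Through each of them, draw a tree that reaches the marked points of its three counties. The three stretches correspond to disjoint arcs of the boundary, and both trees reach all three arcs. A third tree outside $\Omega$ also reaches all three arcs. Contracting the trees and the arcs gives a planar drawing of $K_{3,3}$, a contradiction.

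So each pair of districts contributes at least $r-2$ triples, and $Z\ge(r-2)\binom k2$ in every outcome. Comparing with (1) proves the theorem. $\square$

Taking $r=3$, $k=2$, and $a=m-2$ gives the bound claimed in the introduction. Neither lower bound depends on having empty counties. One more group can be added to make all county populations equal, and the proofs are unaffected.

## 4. Drawing Plans for Any Number of Groups

We now show that these lower bounds cannot be improved by more than a constant factor on a grid.

**Theorem 3.** *For every positive integer $q$, every instance on the $m\times m$ grid with $m,k\ge 2$ has a plan with at most*

$$
(k-1)(4m-4)+5(q-1)m^2+O\!\left(\frac{rk^2}{\varepsilon^3q}\right)
$$

*county splits, where the hidden constant is absolute.*

The most important case is $q=1$. Then the number of splits away from the border is bounded independently of $m$. Each district must in general travel long distances through *whole* counties, and the people that it collects along the way must be balanced too. We use three steps.

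1. *Label.* Define a random system of lanes that run from west to east and can shift vertically at many scales. A small shift moves only nearby lanes.
2. *Balance.* Fix the shifts from largest to smallest, nearly preserving the expected populations. Large shifts are costly, but they need to change only a few times.
3. *Connect.* Join the lanes into districts inside the border counties.

### 4.1. Label

Cut the state into horizontal *strips* of height $1/q$, numbered $y=0,\dots,qm-1$ from the bottom. Let $P=2^d$ be the least power of two with $P\ge8k/\varepsilon$. Put $a_\ell=P/2^\ell$ for $0\le\ell\le d$.

For each *level* $\ell\in[d]$, define an arithmetic progression $S_\ell\subset\mathbb Z$ by

$$
S_{2n-1}=2^{n-1}+2^{n+1}\mathbb Z,\qquad S_{2n}=3\cdot2^{n-1}+2^{n+1}\mathbb Z .
$$

These progressions are disjoint. The common difference $\gamma_\ell$ of $S_\ell$ satisfies $4\le\gamma_\ell\le3\cdot2^{\ell/2}$. Cut $S_\ell$ into successive *runs* $R_{\ell,n}$, $n\in\mathbb Z$, of $a_\ell$ elements each, and define

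$$
w_{\ell,i}(y)=|R_{\ell,2i}\cap(-\infty,y]|-|R_{\ell,2i+3}\cap(-\infty,y]| .
$$

This function climbs from $0$ to $a_\ell$ during run $2i$, stays there for two runs, and returns to $0$ during run $2i+3$. Consequently:

- its support is an interval of at most $4a_\ell\gamma_\ell$ integers;
- at a given level, the supports for even $i$ are disjoint, as are those for odd $i$;
- for every $y$ and $\ell$, some $i$ has $w_{\ell,i}(y)=a_\ell$.

Let $\lambda_0(0)=0$. Let $\lambda_0(y)-\lambda_0(y-1)$ equal one if $y$ lies in an odd-numbered run, and zero otherwise. Given *bits* $\beta_{\ell,i}(x)\in\{0,1\}$, the *label* at horizontal position $x\in[0,m]$ in strip $y$ is

$$
\lambda(x,y)=\lambda_0(y)+\sum_{\ell=1}^d\sum_i\beta_{\ell,i}(x)\,w_{\ell,i}(y).\tag{2}
$$

Only finitely many pairs $(\ell,i)$ affect the state, and we ignore the others.

**Lemma 2.** *The labels have the following properties.*

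1. *For any bits, $\lambda(x,y)-\lambda(x,y-1)\in\{0,1\}$.*
2. *If all bits at position $x$ are independent fair coins, then $\lambda(x,y)$ is uniform modulo $P$.*
3. *Suppose that some bits of levels at most $\ell$ are fixed, and all others are independent fair coins. Then $\pi(t)=\Pr[\lambda(x,y)\equiv t \pmod P]$ can be written as $\pi^+(t)-\pi^-(t)$, where $\pi^+$ and $\pi^-$ are nondecreasing functions from $\{0,\dots,P-1\}$ to $[0,2/a_\ell]$.*

*Proof.* The integer $y$ lies in at most one run. The increment is $\beta_{\ell,i}(x)$ if $y\in R_{\ell,2i}$, is $1-\beta_{\ell,i}(x)$ if $y\in R_{\ell,2i+3}$, and is zero if $y$ lies in no run. This proves the first statement.

For each level $\ell'>\ell$, select one bit whose coefficient at $y$ is $a_{\ell'}$. The selected terms sum to a uniform element of $\{0,\dots,a_\ell-1\}$ that is independent of the other terms. Taking $\ell=0$ proves the second statement.

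In general, this shows that $\pi$ is a mixture of uniform distributions on cyclic intervals of length $a_\ell$. The indicator of a cyclic interval is a difference of two nondecreasing functions with values in $[0,2]$. The third statement follows. $\square$

### 4.2. Balance

We now replace the coins by step functions of $x$, in the manner of the method of conditional expectations. Preserving all $rP$ expectations exactly would create too many jumps at the first levels. Instead, we preserve a few values of some monotone functions, as in the usual proof of the Glivenko–Cantelli theorem.

**Lemma 3.** *The bits can be chosen as step functions, with no jumps at integers, such that the bits of level $\ell$ have $O(r\ell^22^\ell/\varepsilon)$ jumps in total and*

$$
\left|\mu_g\big(\lambda\equiv t \!\!\pmod P\big)-\frac1P\right|<\frac{\varepsilon}{2P}\qquad\text{for all } g \text{ and } t.\tag{3}
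$$

*Proof.* Process the levels in the order $1,\dots,d$. Each level takes two rounds, one for even $i$ and one for odd $i$. Treat the bits not yet fixed as fair coins, and let $E_g(t)$ be the expected fraction of group $g$ whose label is $t$ modulo $P$. Initially, $E_g(t)=1/P$ by Lemma 2.

Consider a round at level $\ell$, and set $\tau=\varepsilon/(16\ell^2P)$. Each label $\lambda(x,y)$ depends on at most one bit of this round. For $v\in\{0,1\}$, let $\pi_{x,y,v}$ be its distribution modulo $P$ when that bit equals $v$. If there is no such bit, the two distributions coincide. Fix a decomposition from Lemma 2 for each of the finitely many distributions that occur.

Let $f_g(x,y)\,dx$ be the measure of group $g$ along strip $y$. For a choice of this round's bits, let $v(x,y)$ be the value of the relevant bit, or zero if there is none. Define

$$
\begin{aligned}
F_g^\pm(t)&=\sum_y\int_0^m f_g(x,y)\,\pi^\pm_{x,y,v(x,y)}(t)\,dx,\\
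\bar F_g^\pm(t)&=\sum_y\int_0^m f_g(x,y)\,\frac{\pi^\pm_{x,y,0}(t)+\pi^\pm_{x,y,1}(t)}2\,dx .
\end{aligned}
$$

All of these functions are nondecreasing with values in $[0,2/a_\ell]$. We have $E_g=\bar F_g^+-\bar F_g^-$ before the round and $E_g=F_g^+-F_g^-$ after it.

For each group and sign, divide $\{0,\dots,P-1\}$ into the maximal intervals on which $\lfloor\bar F_g^\pm/\tau\rfloor$ is constant. There are at most $1+2/(a_\ell\tau)=1+32\ell^22^\ell/\varepsilon$ of them. We require

$$
F_g^\pm(t)=\bar F_g^\pm(t)\quad\text{at both ends of each interval.}\tag{4}
$$

By monotonicity, this implies $|F_g^\pm(t)-\bar F_g^\pm(t)|<\tau$ for every $t$. So each $E_g(t)$ changes by less than $2\tau$.

To satisfy (4), place copies of $[0,m]$ end to end, one for each index $i$ of the round. Choosing the bits means choosing the subset $X$ of this long interval on which they equal one. For a given group, sign, and $t$, let $\nu_v$ be the measure whose density at position $x$ of copy $i$ is

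$$
\sum_{y:\,w_{\ell,i}(y)>0}f_g(x,y)\,\pi^\pm_{x,y,v}(t).
$$

Apart from the contribution of unaffected strips, $F_g^\pm(t)$ equals $\nu_1(X)+\nu_0(X^c)$. The corresponding equation in (4) therefore holds if $X$ contains half of $\nu_0$ and half of $\nu_1$. There are $O(r\ell^22^\ell/\varepsilon)$ such measures altogether. Lemma 1 halves all of them with a set that has $O(r\ell^22^\ell/\varepsilon)$ endpoints.

After the last round, $E_g(t)$ is the actual fraction. It has moved by less than

$$
\sum_{\ell\ge1}\frac{4\varepsilon}{16\ell^2P}<\frac{\varepsilon}{2P}.
$$

Since the inequality is strict, we may move any jumps at integers slightly. $\square$

### 4.3. Connect

Let $\operatorname{osc}(c)$ be the largest label in county $c$ minus the smallest.

**Lemma 4.** *For the labels from Lemma 3, there is a plan in which every non-border county $c$ is split at most $\operatorname{osc}(c)$ times.*

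*Proof.* For $0\le t<P/2$, give the residues $t$ and $P-1-t$ the color $1+\lfloor2kt/P\rfloor\in[k]$. Consecutive labels have colors that differ by at most one. Each color has between $P/k-2$ and $P/k+2$ residues, and $2k/P\le\varepsilon/4$. By (3), each color's share of each group lies between

$$
\frac{(1-\varepsilon/2)(1-\varepsilon/4)}k>\frac{1-\varepsilon}k\quad\text{and}\quad\frac{(1+\varepsilon/2)(1+\varepsilon/4)}k<\frac{1+\varepsilon}k .
$$

It remains to connect each color by changing an arbitrarily small area.

*Forming lanes.* Shift the labels, keeping their colors, so that the smallest is $1$ and the largest is $n$. For $0\le t\le n$, let $h_t(x)$ be the total height of the strips with $\lambda(x,y)\le t$. By Lemma 2, these strips lie below all others. Moreover, $h_{t-1}(x)<h_t(x)$ unless both equal $0$ or both equal $m$.

For a tiny $\eta>0$, replace each value $h_t(x)=0$ by $t\eta$, and each value $h_t(x)=m$ by $m-(n-t)\eta$. Then interpolate all the $h_t$ linearly across a tiny window around each jump, chosen to contain no integer. We obtain continuous functions

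$$
0=h_0<h_1<\dots<h_n=m.
$$

*Lane $t$* is the region between $h_{t-1}$ and $h_t$, and it takes the color of label $t$. It has connected interior and runs from the west border to the east border.

Let $c$ be a non-border county. If $t$ exceeds all labels in $c$, then $h_{t-1}$ stays at or above the top of $c$ across its whole width, both before and after these changes. So lane $t$ does not enter $c$. The same holds, symmetrically, if $t$ is less than all labels in $c$. Thus at most $\operatorname{osc}(c)+1$ lanes enter $c$.

*Joining lanes.* Along the east border, take $k$ very thin vertical margins, numbered $1,\dots,k$ from the border inward. In margin $j$, replace every color larger than $j$ by $j$. Along the west border, number $k$ margins $k,\dots,1$ from the border inward. In margin $j$, replace every color smaller than $j$ by $j$. A lane of color $j$ is unchanged up to and including margin $j$ on each side.

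Take two lanes of color $j$ with no lane of that color between them. Either they are adjacent, or all colors between them exceed $j$, or all colors between them are less than $j$. In the second case they are joined through the east margin $j$, and in the third case through the west margin $j$.

Finally, a piece recolored $j$ in the east belongs to a maximal sequence of lanes with colors at least $j$. This sequence includes a lane of color $j$, because every color occurs and colors change in steps of at most one. The piece is joined to that lane through the margin. The west is symmetric. So each color forms a contiguous district. $\square$

*Proof of Theorem 3.* The $4m-4$ border counties are split at most $k-1$ times each. By Lemma 4, it remains to bound $\sum_c\operatorname{osc}(c)$.

Travel between two points of a county vertically and then horizontally. The vertical move changes the label by at most $q-1$. In the horizontal move, level $\ell$ changes it by at most $2a_\ell$, so the levels with $a_\ell<q$ contribute at most $4(q-1)$ together. Over all counties, these terms give at most $5(q-1)m^2$.

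A level with $a_\ell\ge q$ contributes only through its jumps. One jump affects at most $4a_\ell\gamma_\ell/q+2\le5a_\ell\gamma_\ell/q$ counties, all in one column, and adds at most $a_\ell$ to each. By Lemma 3, the total is at most

$$
\sum_{\ell=1}^dO\!\left(\frac{r\ell^22^\ell}{\varepsilon}\right)\frac{5a_\ell^2\gamma_\ell}{q}
=O\!\left(\frac{rP^2}{\varepsilon q}\right)\sum_{\ell\ge1}\ell^22^{-\ell/2}
=O\!\left(\frac{rk^2}{\varepsilon^3q}\right),
$$

since $P<16k/\varepsilon$. $\square$

## 5. Avoiding the Border Cost

For sketches, and for plans with two groups, the border term is unnecessary. Both constructions use a wide version of the snake from the introduction.

**Lemma 5.** *Let $K\le m/2$ be a positive integer. The counties can be grouped into a grid of closed cells, each with one or two counties, for which there is a continuous map $\phi$ from a rectangle $R=[0,T]\times[0,K]$ onto $\Omega$ with the following properties.*

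1. *It maps the interior of $R$ homeomorphically onto an open set that contains the interior of every cell. Images of horizontal and vertical lines have zero area.*
2. *It maps horizontal lines of integer height into cell boundaries.*
3. *The image of a vertical segment of positive integer length $w$ meets at most $9w$ cells.*

*Proof.* Merge fewer than $K$ disjoint pairs of adjacent rows so that the number of rows is divisible by $K$. Rescale the rows so that the cells are unit squares. Divide the rows into bands of height $K$. Put a wall between consecutive bands, leaving an opening of length $K$ alternately at the east and west ends.

Sweep a segment through the bands, keeping it vertical on the straight parts. At an opening, hold one end at the tip of the wall and move the other around the boundary of the $K\times2K$ box containing the turn. These boxes do not overlap because $m\ge2K$. Let $\phi(t,\cdot)$ parametrize the segment linearly at time $t$.

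The segment passes once over each point off the walls and the border, which gives the first property. In a turn, a point of integer height stays at a fixed integer $\ell_\infty$-distance from the tip, so it follows grid lines. This gives the second property. Finally, the image of a vertical unit segment has width and height at most one, so it meets at most nine cells. $\square$

We pull the groups back to $R$ by $\phi$, and we record two facts.

**(A)** *The closed cells that meet a connected set induce a connected subgraph of the grid.* Indeed, a set that contains a corner meets all cells at that corner.

**(B)** *Let $W\subset R$ be an open rectangle whose horizontal sides have integer heights. If $\phi(W)$ meets a cell, then the interior of the cell either lies in $\phi(W)$ or meets the image of a vertical side of $W$.* Indeed, the preimage of that interior is connected, meets $W$, and avoids the horizontal sides of $W$.

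### 5.1. Sketches

**Proposition 2.** *If $m\ge2k$, then every grid instance has an exactly balanced sketch with at most $576rk^2$ county splits.*

*Proof.* Apply Lemma 5 with $K=k$, and call $(0,T)\times(i-1,i)$ *track* $i$. A *schedule* assigns districts bijectively to tracks at each time $t$, with finitely many changes. Its *variation* is the sum of $|i-i'|$ over all moves of a district from a track $i$ to a track $i'$.

We claim that any $n$ consecutive tracks have a schedule of variation at most $16r(n-1)^2$ in which all $n$ districts receive the same vector of group populations. This is trivial for $n=1$. Otherwise, apply it to the lower $\lfloor n/2\rfloor$ tracks and to the upper $\lceil n/2\rceil$ tracks, with combined variation at most $8r(n-1)^2$. The $n$ population vectors now take at most two values, so they lie on a line through their mean $\bar u$.

We equalize them by pairwise transfers, as in the theory of majorization. Take two districts whose vectors $u$ and $v$ lie on opposite sides of $\bar u$, and write $\bar u=(1-\alpha)u+\alpha v$. Their populations define $2r$ measures on $[0,T]$. Lemma 1 gives a set with at most $4r$ endpoints that holds the fraction $\alpha$ of each. Exchange the two districts' tracks on this set.

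Their vectors become $\bar u$ and $u+v-\bar u$, which lie on the same line. The variation increases only at the endpoints, and by at most $8r(n-1)$ in total. At most $n-1$ exchanges make all vectors equal, which proves the claim.

Take $n=k$, and let $z_{cj}$ be the fraction of county $c$ covered by district $j$. For a move from track $i$ to track $i'$, consider the vertical segment that spans both tracks at that time. Its length is at most $2|i-i'|$, so its image meets at most $18|i-i'|$ cells.

Let $C_j$ consist of the counties in all cells that meet the images of district $j$'s open track pieces or of its move segments. This set is connected by (A). By (B), each of these cells either meets the image of one of the move segments or belongs entirely to district $j$. Therefore $\sum_j|C_j|\le m^2+2\cdot18\cdot16rk^2$. $\square$

### 5.2. Two Groups

Exchanging tracks makes districts cross. With two groups we can avoid this, because Lemma 1 needs only one arc. We split a strip lengthwise into a loop of half the width, cut the loop into two strips, and repeat.

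**Proposition 3.** *If $m\ge4k$ and $r=2$, then every grid instance has a plan with at most $144k^2$ county splits, however small $\varepsilon>0$ is.*

*Proof.* Apply Lemma 5 with $K$ equal to the least power of two that is at least $k$.

A *frame* of height $w$ is a closed rectangle $I\times[i,i+w]\subset R$, where $i$ and $w$ are integers. Its *bead* is obtained by trimming a little from its top and bottom. A *chain* of height $w$ is a sequence of disjoint beads in the interior of $R$, whose frames have height $w$ and disjoint interiors. Consecutive beads are joined by polygonal *links*. The links meet the beads only at their endpoints, and together with the horizontal midlines of the frames they form a simple arc. The two vertical frame sides at which this arc ends are the chain's *gates*.

We start with a single bead of height $K$ that covers almost all of $R$. It is responsible for $k$ districts. A chain of height $w$ that is responsible for $n$ districts, with $2\le n\le w$, is divided as follows.

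1. Halve each frame along its midline, and remove a thin strip around the midline from its bead.
2. Replace each link by two nearby parallel copies. One joins the half-beads on the left of the arc, and the other joins those on the right. At their ends, the copies run just outside the vertical sides to reach the new midlines.
3. At each gate, join the two half-beads by a link just outside the gate. The links and midlines now form a simple closed curve.
4. Project the population of each bead onto its midline. By Lemma 1, one arc of the curve holds the fraction $\lfloor n/2\rfloor/n$ of both groups. Move its ends inside beads, changing its population arbitrarily little, and delete a thin vertical strip from the bead and frame at each end.

This gives two disjoint chains of height $w/2$, responsible for $\lfloor n/2\rfloor$ and $\lceil n/2\rceil\le w/2$ districts. They lie arbitrarily close to their parent, so they avoid all other chains. We end with $k$ disjoint chains whose frames have disjoint interiors. Each holds a share of both groups that is arbitrarily close to $1/k$.

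For a chain $S$, let $A(S)$ be the set of cells that meet the image of a gate of $S$ or of one of its ancestors. Then

$$
|A(S)|\le2\cdot9\,(K+K/2+\cdots)\le36K .
$$

We can ensure that the images of all links and vertical frame sides of $S$ meet only cells of $A(S)$. Indeed, each new vertical side is a gate or part of an old side. Each new link can be drawn arbitrarily close to old links and old sides, whose images have positive distance from the cells outside the parent's set.

Now let $S$ be a final chain whose image meets a cell $c\notin A(S)$. The meeting point comes from the interior of a frame. By (B), the image of that frame contains the interior of $c$. For a given cell, this can happen for only one final chain. So the number of final chains meeting $c$ is at most $1+|\{S:c\in A(S)\}|$.

To obtain a plan, subdivide the cells into a grid of tiles so small that no tile meets the images of two chains. Give each district the tiles that meet the image of its chain. These tiles are connected, as in (A). Within each cell that has an assigned tile, repeatedly give an unassigned tile to a district that owns an adjacent tile of that cell. Then give the remaining cells, whole and one at a time, to adjacent districts.

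The population outside the chains is arbitrarily small, so the plan is balanced. The cells are split at most $36Kk\le72k^2$ times, and each cell contains at most two counties. $\square$

## 6. Final Results

*Proof of Theorem 1.* Proposition 1 gives the lower bound $Q/32$ for sketches and plans. For $r\ge3$, apply Theorem 2 to three stretches of $m-1$ counties, and let any further groups be copies of the first. This gives at least $(k-1)(m-1)/4\ge km/16$ splits. The larger of the two bounds is $\Omega(km+Q)$.

For the upper bounds, apply Theorem 3 with $q=\lceil k\sqrt r/m\rceil$. If $k\sqrt r\le m$, then $q=1$ and $Q=rk^2$. Otherwise, $(q-1)m^2$ and $rk^2/q$ are both at most $km\sqrt r=Q$. In either case,

$$
\operatorname{sketch}(m,k,r)\le\operatorname{plan}(m,k,r)=O(km+Q).
$$

If $m<4k$ or $Q=km\sqrt r$, then $km\le2Q$, so this bound is already $O(Q)$. In the remaining case, $m\ge4k$ and $Q=rk^2$. Then Proposition 2 gives $O(Q)$ for sketches, and Proposition 3 gives $O(Q)$ for plans with two groups. $\square$

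The constant in the border term is also confined to a narrow range. Let $b=4m-4$ be the number of border counties. Theorem 2 with $a=\lfloor b/r\rfloor$ and Theorem 3 with $q=1$ give the following.

**Corollary 1.** *For fixed $k\ge2$, $r\ge3$, and $\varepsilon\in(0,1/2]$, as $m$ grows,*

$$
\frac{(1-\varepsilon)(r-2)}{2r}\,(k-1)b-O(1)\ \le\ \operatorname{plan}(m,k,r)\ \le\ (k-1)b+O(1),
$$

*while $\operatorname{sketch}(m,k,r)=O(1)$.*

## 7. Conclusion and Future Work

We determined the worst-case number of county splits, up to a constant factor, for balancing several groups on a square grid at a fixed tolerance. The results limit how far the methods for one population can be extended. A second group can force order $k^2$ splits, which is beyond any bound of the form $k$ minus a number of clusters. With a third group, even an optimal sketch can be wrong by an unbounded factor. An exact method for such problems must account for the fact that districts cannot cross.

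These are worst-case statements about freely divisible counties. Our plans are not compact, and some of their corridors could not be built from census blocks. Equal division of a racial group is also not what the Voting Rights Act asks for, and it may dilute that group's votes.

Two questions remain. First, can the factor $\varepsilon^{-3}$ in Theorem 3 be removed? This matters for 1-person deviation, and Propositions 2 and 3 have no such dependence. Second, can the counting argument of Theorem 2 be turned into valid inequalities that strengthen county-level integer programs on real instances?
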